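# Sharp Accuracy Limits and a Runge Phenomenon for Mixed Bernstein-Fourier Approximants of Sinusoids with Subexponential Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed Bernstein-Fourier approximants are designed for trajectories with periodic behavior, but the period of a signal seldom divides the planning horizon. This paper determines the cost of that mismatch for a sinusoid below the Fourier cutoff. Both approximation orders and the number of equidistant nodes grow in proportion to the horizon, with sampling above the Nyquist rate and more than $1/\pi$ nodes per Bernstein degree. If the Bernstein coefficients have size $A$, where $A\to\infty$ subexponentially, the smallest possible error at the nodes is $A^{-\alpha/(1-\alpha)+o(1)}$. Every approximant that attains it has uniform error $A^{(\beta-\alpha)/(1-\alpha)+o(1)}$. Here $\alpha$ and $\beta$ are two values of one harmonic measure. We also find the best possible uniform error, whose exponent is given by elliptic integrals. For regulated least squares, with a parameter $\lambda\to0$ subexponentially, the nodal error, uniform error and noise gain are $\lambda^{\alpha/2+o(1)}$, $\lambda^{(\alpha-\beta)/2+o(1)}$ and $\lambda^{-\beta/2+o(1)}$. Hence, at every such fixed sampling rate, there is a band of frequencies for which the fit converges at the nodes and diverges between them.

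## I. Introduction

Vehicles that loiter, survey an area or cancel an oscillating disturbance follow trajectories with a persistent periodic component. Direct methods compute such trajectories by expanding states and controls in a finite basis and enforcing the dynamics at time nodes. Sensors with a fixed rate favor equidistant nodes, which is one reason for using Bernstein polynomials [2].

Mudrik, Kragelund and Kaminer [1] combine a Bernstein polynomial of order $n_B$ with a Fourier series of order $n_F$ whose period is the horizon. They prove uniform error bounds when the coefficients come from a given splitting into periodic and nonperiodic parts. For hidden periodicity they use regulated least squares (LS) on $n_t+1$ equidistant nodes, for which they claim no bound. They recommend $n_t>2n_F$, suggest $n_t=n_B$ as a starting value, and leave unknown periods and sensor noise to future work.

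A physical period rarely fits the horizon. The observer example of [1], for instance, has an orbit of 20.94 s and a horizon of 60 s. The polynomial must then absorb the mismatch between the two ends, as in the classical corrections of Krylov, Lanczos and Eckhoff [3]. Its coefficients, however, cannot be arbitrarily large. In [1] they are either samples of the nonperiodic part or explicitly penalized, and rounding acts as a further penalty [4]. We therefore ask how accurate any mixed approximant can be when its coefficients have a given size.

Frame theory bounds the error of a regularized fit from above, and it covers Fourier bases enriched by a fixed number of polynomials [5, 6]. Platte, Trefethen and Kuijlaars [7] show that geometric convergence from equidistant samples forces instability. The closest quantitative results concern bases on an extended interval. For Fourier extensions, Adcock, Huybrechs and Martín-Vaquero [8] give upper estimates with the same power-law form as ours, resting partly on a numerically supported conjecture. Adcock and Shadrin [9] prove stability and accuracy bounds for polynomial frames. Wu [10] finds exact rates for the stability constants of a sine frame at exponentially small thresholds. These results do not treat the mixed basis with both orders growing, for which we know of no earlier sharp exponents.

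This work makes four contributions, all for a mismatched sinusoid, proportional orders and subexponential coefficients (Assumptions 1–3). First, we prove a lower bound for every mixed approximant and a construction that attains its exponent. Second, we show that attaining the bound at the nodes determines the error between them. Third, we obtain the exact exponents of regulated LS, including a Runge phenomenon for pure sinusoids. Finally, we find the smallest feasible tolerance in a disturbance rejection problem.

Power laws governed by harmonic measure are familiar from analytic continuation [11, 12]. The new step is to reduce the mixed basis to such a problem. Modulo the Fourier part, a Bernstein polynomial consists of two boundary layers, whose transforms are controlled outside two tangent discs.

Sec. II fixes the setting and recalls two tools from potential theory. Sec. III states the approximation results, and Sec. IV applies them to motion planning. Sec. V evaluates the exponents, and Sec. VI concludes. The longer proofs are in the appendices.

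## II. Mathematical Background

### A. Mixed Approximants on a Long Horizon

Write $n=n_B$ and choose the unit of time so that the horizon is $[0,n]$. Put

$$b_k(t)=\binom nk\Big(\frac tn\Big)^k\Big(1-\frac tn\Big)^{n-k},\qquad \xi_l=\frac{2\pi l}{n}.$$

Let $\mathcal T_n$ be the span of the functions $e^{i\xi_lt}$ with $|\xi_l|\le\Omega$, so that $n_F=\lfloor\Omega n/2\pi\rfloor$. A *mixed approximant* is a function

$$T=\sum_{k=0}^n g_kb_k+\tau,\qquad \tau\in\mathcal T_n .$$

As in [1], the vector $\mathbf d$ lists the $g_k$ and the cosine and sine coefficients of $\tau$, and $\|\mathbf d\|$ is its Euclidean norm.

The nodes are $t_j=jh$, $0\le j\le n_t$, where $h=n_B/n_t$. The maximum and the Euclidean norm of the nodal values of a function $e$ are denoted by $\|e\|_h$ and $\|e\|_{h,2}$. We also allow $h=0$. In that case every point of $[0,n]$ is a node, $\|e\|_h$ is the uniform norm $\|e\|_\infty$, and $\pi/h=\infty$.

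All limits are taken along a sequence $n\to\infty$ that satisfies the following conditions.

**Assumption 1.** The numbers $\Omega>0$ and $h\ge0$ are fixed, $h\Omega<\pi$, and $h<\pi$.

**Assumption 2.** The signal is $f(t)=\cos(\omega t+\varphi)$ with fixed $\varphi$ and $0<\omega<\Omega$. For some fixed $\eta>0$ we have $|e^{i\omega n}-1|\ge\eta$.

**Assumption 3.** The coefficient size $A=A_n$ satisfies $A\to\infty$ and $L:=\log A=o(n)$.

The inequality $h\Omega<\pi$ is the Nyquist condition of [1] with a fixed margin, and $h<\pi$ includes the choice $n_t=n_B$. Assumption 2 keeps the horizon away from whole numbers of periods. For a given rational $h$, such horizons exist for all but finitely many $\omega\in(0,\Omega)$.

We write $a\preceq b$ for $a\le A^{o(1)}b$. Constants $c,C>0$ do not depend on $n$.

### B. Harmonic Measure

For $h=0$, let $\mathcal X$ be the Riemann sphere of complex frequencies $\xi$. For $h>0$, let $\mathcal X$ be the cylinder $\mathbb C/(2\pi/h)\mathbb Z$ together with its ends $\pm i\infty$, which is again a sphere. Define

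$$K=\{|\xi-i|\le1\}\cup\{|\xi+i|\le1\},\qquad D=\mathcal X\setminus K,\qquad \Gamma=\{\xi\text{ real}:\Omega\le|\xi|\le\pi/h\},$$

with $\infty\in\Gamma$ when $h=0$. By Assumption 1, $D$ is simply connected and $\Gamma$ is a compact arc in $D$.

Let $U=U_h$ be the continuous function on $\mathcal X$ that equals $1$ on $K$, equals $0$ on $\Gamma$, and is harmonic elsewhere. The exponents in this paper are

$$\alpha=U(\omega),\qquad p=\frac{\alpha}{1-\alpha},\qquad \beta=U(\pm i\infty)\quad(h>0).$$

Both $\alpha$ and $\beta$ lie in $(0,1)$. The next two lemmas are versions of the two-constants theorem [13] and of the standard Blaschke-product construction that shows it to be sharp (compare [14]).

**Lemma II.1 (Two constants).** Let $q>-1$ and $s=-q+(1+q)U$. Let $W_n$ be holomorphic in $D$ with $\sup_D|W_n|\preceq A$. Suppose that $|W_n(\xi)|\preceq A^{-q}$ for each $\xi\in\Gamma$ outside a fixed finite set.

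(a) For every compact $Z\subset D$, we have $\max_Z|W_n|\preceq A^{\max_Zs}$.

(b) Suppose also that $\max_Z|W_n|\preceq A^{\min_Zs-\varepsilon}$ for some closed disc $Z\subset D\setminus\Gamma$ and some $\varepsilon>0$. Then $|W_n(\omega)|\preceq A^{s(\omega)-\varepsilon'}$ for some $\varepsilon'>0$.

*Proof.* The function $v_n=L^{-1}\log|W_n|$ is subharmonic. If $\mathfrak m_\zeta$ is the harmonic measure of $D\setminus\Gamma$ at $\zeta$, then

$$v_n(\zeta)\le s(\zeta)+o(1)+\int_\Gamma(v_n+q)^+\,d\mathfrak m_\zeta .$$

The integral tends to zero by dominated convergence. By Harnack's inequality it does so uniformly on each level curve $\{U=c\}$, $0<c<1$. The maximum principle on $\{U\le c\}$ gives (a). For (b), repeat the argument in $D\setminus(\Gamma\cup Z)$, where $\partial Z$ has positive harmonic measure. ∎

**Lemma II.2.** There are holomorphic functions $\mathcal B_n$ on $D$ such that $|\mathcal B_n|\le1$, $|\mathcal B_n(\omega)|=A^{-1+o(1)}$ and $\max_\Gamma|\mathcal B_n|\preceq A^{-1-p}$.

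*Proof.* The function $1-U$ is superharmonic in $D$, is harmonic off $\Gamma$, and vanishes on $\partial D$. It is therefore the Green potential of a finite positive measure $\mu$ on $\Gamma$. Choose sums $\mu_n$ of unit point masses on $\Gamma$ such that $(1-\alpha)\mu_n/L\to\mu$ weakly. Let $\mathcal B_n$ be the Blaschke product with these zeros, carried to $D$ by a Riemann map. Then

$$L^{-1}\log|\mathcal B_n|\to-\frac{1-U}{1-\alpha}$$

locally uniformly in $D\setminus\Gamma$. The maximum principle on $\{U\le c\}$, with $c\downarrow0$, gives the bound on $\Gamma$. ∎

## III. Limits of the Mixed Basis in Approximation Theory

Assumptions 1–3 are in force unless stated otherwise.

### A. Properties of the Exponents

Let $z(\xi)=\frac h2\cot\frac{h\xi}2$, with $z(\xi)=1/\xi$ when $h=0$. Define $\kappa$, $\phi\in(0,\pi/2)$ and $I$ by

$$\kappa=\frac1{\cosh \pi z(\Omega)},\qquad \sin\phi=\frac{\cosh\pi z(\Omega)}{\cosh\pi z(\omega)},\qquad I(\phi)=\int_0^\phi\frac{d\theta}{\sqrt{1-\kappa^2\sin^2\theta}}.$$

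**Lemma III.1.** The function $U$ decreases strictly from $1$ to $0$ on $[0,\Omega]$, and

$$\alpha\le1-\frac{I(\phi)}{I(\pi/2)},\qquad\text{with equality if }h=0. \tag{1}$$

If $h>0$, then $U\le\beta$ on the line $\operatorname{Re}\xi=\pi/h$, and

$$\beta\ge\tanh h. \tag{2}$$

*Proof.* The domain $D\setminus\Gamma$ is conformally an annulus, so $U$ has no critical point there. By reflection symmetry, its normal derivative vanishes on $(0,\Omega)$ and on both halves of the line $\operatorname{Re}\xi=\pi/h$. Hence $U$ is strictly monotone along each of these curves. This proves the first assertion and the bound $U\le\beta$.

The map $z$ sends $\mathcal X$ conformally onto the sphere and $\Gamma$ onto $[-z(\Omega),z(\Omega)]$. For $h>0$ we have $z(\xi)=\sum_m(\xi+2\pi m/h)^{-1}$, and the imaginary parts of all terms have the same sign. Thus $|\operatorname{Im}z|\ge|\operatorname{Im}\xi^{-1}|\ge\frac12$ on $K\setminus\{0\}$. It follows that $z(D)$ contains the strip $|\operatorname{Im}z|<\frac12$, with equality when $h=0$. So $U$ is at most the corresponding harmonic measure of the slit strip.

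The map $y=\tanh\pi z$ takes the slit strip onto the plane with the real slits $|y|\ge1$ and $y^2\le1-\kappa^2$. The Schwarz–Christoffel integral of $[(y^2-1+\kappa^2)(1-y^2)]^{-1/2}$ takes the upper half-plane onto a rectangle, in which this harmonic measure is linear. The substitution $y^2=1-\kappa^2\sin^2\theta$ gives (1).

By the addition formula for the tangent, $\operatorname{Im}z\le-\frac h2\coth h$ is equivalent to $|\tan(h(\xi-i)/2)|\le\tanh(h/2)$. Since $|\arctan\zeta|\le\operatorname{artanh}|\zeta|$, this forces $\xi\in K$. By symmetry, $|\operatorname{Im}z|<\frac h2\coth h$ on $D$. The maximum principle now gives $U\ge|\operatorname{Im}z|/(\frac h2\coth h)$, and $|\operatorname{Im}z(i\infty)|=h/2$ yields (2). ∎

In particular, for each $h>0$ there is a unique *critical frequency* $\omega_*\in(0,\Omega)$ with $U(\omega_*)=\beta$. We have $\alpha<\beta$ exactly when $\omega>\omega_*$.

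### B. Accuracy at and Between the Nodes

**Theorem III.2 (Accuracy versus coefficient size).** Let $h\ge0$.

(a) Every sequence of mixed approximants with $\max_k|g_k|\preceq A$, whatever its Fourier coefficients, satisfies

$$\|f-T\|_h\ge A^{-p-o(1)}.$$

(b) There is a sequence of real mixed approximants with $\|\mathbf d\|\preceq A$ and $\|f-T\|_h\preceq A^{-p}$. If $h>0$, it also satisfies $\|f-T\|_{h,2}\preceq A^{-p}$.

Appendix B contains the proof. The case $h=0$ gives the best possible uniform error, with the exponent determined by (1). Part (a) applies to the approximant of [1] for every splitting whose nonperiodic part is bounded by $A$, because its Bernstein coefficients are samples of that part.

The next two results, proved in Appendix C, concern the error between the nodes.

**Lemma III.3.** Let $h>0$ and $q\ge0$, and let $f$ be the sinusoid of Assumption 2 or the zero function. If $\max_k|g_k|\preceq A$ and $\|f-T\|_h\preceq A^{-q}$, then

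$$\|f-T\|_\infty\preceq A^{-q+(1+q)\beta}.$$

**Theorem III.4 (Runge phenomenon).** Let $h>0$. Every sequence of mixed approximants with $\max_k|g_k|\preceq A$ and $\|f-T\|_h\preceq A^{-p}$ satisfies

$$\|f-T\|_\infty=A^{\frac{\beta-\alpha}{1-\alpha}+o(1)}.$$

In particular, its uniform error tends to infinity if $\omega>\omega_*$.

**Remark 1.** These statements hold along every admissible sequence. Consequently, for each $\varepsilon>0$ there is a $C$ such that the lower bound holds with exponent $-p-\varepsilon$ whenever $C\le\log A\le n/C$. A fixed large $A$ thus gives an error floor that persists as $n\to\infty$. This does not conflict with the convergence theorems of [1], which keep the horizon fixed.

**Remark 2.** The condition $\log A=o(n)$ cannot be relaxed to $\log A=O(n)$. For $h=1$, the polynomial interpolant of $f$ has zero nodal error. Each factor $t-j$ in Lagrange's formula has Bernstein coefficients of modulus at most $n$. The coefficients of the interpolant are therefore at most $n^n2^n/n!\le(2e)^n$.

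### C. Regulated Least Squares

Let $h>0$, and let $B$ be the matrix that maps $\mathbf d$ to the nodal values of $T$. For a data vector $\mathbf y$, the regulated fit $T_\lambda\mathbf y$ of [1] is the approximant whose coefficients minimize

$$\|B\mathbf d-\mathbf y\|^2+\lambda\|\mathbf d\|^2. \tag{3}$$

**Theorem III.5.** Let Assumption 1 hold with $h>0$, and let $\lambda=\lambda_n\to0$ with $\log(1/\lambda)=o(n)$.

(a) Under Assumption 2, the regulated fit $T$ to the exact samples of $f$ satisfies

$$\|f-T\|_h=\lambda^{\frac\alpha2+o(1)},\qquad \|\mathbf d\|=\lambda^{-\frac{1-\alpha}2+o(1)},\qquad \|f-T\|_\infty=\lambda^{\frac{\alpha-\beta}2+o(1)}.$$

(b) The noise gain is

$$\sup_{\|\mathbf y\|\le1}\|T_\lambda\mathbf y\|_\infty=\lambda^{-\frac\beta2+o(1)}.$$

Appendix D contains the proof. Regulated LS thus has the best nodal exponent for the coefficients that it uses, and by Thm. III.4 this forces it to diverge above $\omega_*$. The gain in (b) is also the largest standard deviation, over time, of the fit to white noise of unit variance.

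## IV. Optimal Motion Planning Problem

### A. Problem Formulation

The first example of [1] steers a double integrator from rest to rest against a sinusoidal disturbance that fits the horizon exactly. We consider the same system under Assumption 2, with a fixed target $x_f$. The disturbance is evaluated at the nodes, and the tolerance is measured in the time unit of Sec. II. Only the constraints matter here, so the cost is arbitrary.

**Problem 1.** Find mixed approximants $x_n,v_n,u_n$ with $x_n(0)=v_n(0)=v_n(n)=0$ and $x_n(n)=x_f$ such that

$$\|\dot x_n-v_n\|_h\le\delta_n,\qquad \|\dot v_n-u_n-f\|_h\le\delta_n .$$

### B. Analysis

**Theorem IV.1.** Let Assumptions 1–3 hold with $h>0$, and consider solutions of Problem 1 whose Bernstein coefficients are $\preceq A$. Such solutions exist only if $\delta_n\ge A^{-p-o(1)}$, and they do exist for some $\delta_n=A^{-p+o(1)}$. At any such tolerance, each of them satisfies

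$$\|\dot v_n-u_n-f\|_\infty=A^{\frac{\beta-\alpha}{1-\alpha}+o(1)}.$$

*Proof.* On $[0,n]$, differentiation replaces Bernstein coefficients by their consecutive differences, and degree elevation takes convex combinations. Hence $T=\dot v_n-u_n$ is a mixed approximant with Bernstein coefficients $\preceq A$. Thms. III.2(a) and III.4 give the first and last claims.

For existence, let $x_n=x_f[3(t/n)^2-2(t/n)^3]$, $v_n=\dot x_n$ and $u_n=\ddot x_n-T$, with $T$ from Thm. III.2(b). ∎

For $\omega>\omega_*$, tightening the tolerance as far as the coefficient bound allows therefore forces an unbounded violation of the dynamics between the nodes.

## V. Numerical Examples

The values below come from (1) and (2). They are asymptotic exponents and make no claim about the particular runs in [1].

### A. Equal Orders

Take $n_F=n_B$, as in the data-fitting example of [1], so that $\Omega=2\pi$, and let $h=0$.

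| $\omega/\Omega$ | $\alpha$ | $p$ |
|---|---|---|
| 0.5 | 0.596 | 1.48 |
| 0.9 | 0.218 | 0.278 |

At 90% of the cutoff, each further digit of uniform accuracy costs about 3.6 digits of coefficient size, however the coefficients are chosen.

### B. Ratios of the Observer Example

The observer example of [1] has $n_B:n_F:n_t=70:12:70$, so $h=1$ and $\Omega=12\pi/35$. Its sampling rate is almost three times the Nyquist rate.

Here $\beta\ge\tanh1>0.76$, while $\alpha<0.71$ at $\omega=0.8\,\Omega$. The divergent band therefore contains the top fifth of the Fourier range. At $\omega=0.9\,\Omega$ we have $\alpha<0.51$, so the uniform error of the regulated fit is at least $\lambda^{-1/8+o(1)}$. The noise gain is at least $\lambda^{-0.38+o(1)}$.

## VI. Conclusions

For a mismatched sinusoid, proportional orders and subexponential coefficients, one harmonic measure determines how accurate a mixed Bernstein-Fourier approximant can be. It gives the optimal error, the error between the nodes, the noise gain of regulated LS and the smallest feasible tolerance in disturbance rejection. Sampling at a fixed multiple of the Nyquist rate does not remove the divergent band.

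We determined exponents only, and the factors $A^{o(1)}$ remain open. The analysis does not cover exponentially large coefficients, or bases whose Fourier period is itself optimized, as proposed in [1].

## Appendix A. Boundary Layers and Their Transforms

Set $R=\lceil L\min(L,n/L)^{1/4}\rceil$. Assumption 3 gives

$$R/L\to\infty,\qquad R=o(n),\qquad R^2/n=o(L),\qquad R=A^{o(1)}.$$

A quantity is *negligible* if it is $O(A^{-M})$ for every fixed $M$. For example, $A^Ce^{-cR}$ is negligible. Fourier transforms are $\hat w(\xi)=\int w(t)e^{-i\xi t}dt$.

Near an endpoint, the Bernstein basis resembles the Poisson weights $\psi_k(t)=e^{-t}t^k/k!$ (compare [15]). A *layer* is a function on $\mathbb R$ of the form

$$\Pi(\pm t)=\sum_{k=0}^{2R}c_k^\pm\psi_k(t)\quad(t>0),\qquad \max_k|c_k^\pm|\preceq A.$$

Put $\Pi^\circ(t)=\sum_{m\in\mathbb Z}\Pi(t+mn)$ on $(0,n)$, and extend it by continuity to $[0,n]$.

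**Lemma A.1.** (a) Let $P=\sum g_kb_k$ with $\max|g_k|\preceq A$. There are a layer $\Pi$ and a $\tau\in\mathcal T_n$ such that $\|P-\Pi^\circ-\tau\|_\infty$ is negligible.

(b) Let $\Pi$ be a layer with $c_k^\pm=0$ for $k>R$. There is a $P=\sum g_kb_k$ with $\sum|g_k|\preceq A$ such that $\|P-\Pi^\circ\|_\infty$ is negligible. If $h>0$, so is $\|P-\Pi^\circ\|_{h,2}$.

*Proof.* Set $b_k=0$ for $t>n$. The generating functions of the two families give

$$b_k(t),\ \psi_k(t)\le x^{-k}e^{(x-1)t}\qquad(x>0,\ t\ge0). \tag{4}$$

*Step 1: the end coefficients.* For $k\le R$, write $b_k=\psi_k\chi_k$, where

$$\chi_k(t)=e^t(1-t/n)^{n-k}\prod_{j<k}(1-j/n).$$

For complex $|t|\le30R$ we have $|\log\chi_k|\le CR^2/n=o(L)$. Expand $\chi_k$ in powers of $t$, and expand $1/\chi_k$ in powers of $y=t/(1-t/n)$. By Cauchy's estimate, the $j$th coefficient of either series is at most $A^{o(1)}(20R)^{-j}$, uniformly in $j$ and $k$. Moreover,

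$$t^j\psi_k=\frac{(k+j)!}{k!}\,\psi_{k+j},\qquad y^jb_k=n^j\binom nk\binom n{k+j}^{-1}b_{k+j},$$

and both factors are at most $(3R)^j$ for $j\le R$ and large $n$.

Truncate both series at $j=R$. This approximates $b_k$ by a combination of $\psi_k,\dots,\psi_{k+R}$, and $\psi_k$ by a combination of $b_k,\dots,b_{k+R}$. In each case the moduli of the coefficients sum to at most $A^{o(1)}$.

On $[0,8R]$ we have $t,y\le10R$, so the error is at most $A^{o(1)}2^{-R}$. For $t\ge8R$, (4) with $x=\frac12$ bounds every basis function involved by $e^{-t/4}$. The error is thus at most $A^{o(1)}e^{-R/8}e^{-t/16}$ for all $t\ge0$.

Now sum over $k$, reflect to treat the other end, and periodize. This proves (b). It also proves (a) for the terms with $\min(k,n-k)\le R$.

*Step 2: the middle coefficients.* Let $\xi\ge\Omega$; negative frequencies follow by conjugation. Fix $\theta\in(0,1]$ with $\theta^2\le\frac12\Omega\sin\theta$. The substitution $t=ny/(1+y)$ gives

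$$b_k\,dt=n\binom nky^k(1+y)^{-n-2}dy.$$

In the integral for $\hat b_k(\xi)$, rotate the path to $\arg y=-\theta$. With $\sigma=|y|/(1+|y|)$, we have

$$|1+y|^2\ge(1+|y|)^2\big(1-\theta^2\sigma(1-\sigma)\big),\qquad -\operatorname{Im}t\ge n\sigma(1-\sigma)\sin\theta .$$

Since $-\log(1-x)\le\frac43x$ on $[0,\frac14]$, it follows for $n\ge4$ that

$$|\hat b_k(\xi)|\le\int_0^nb_k(t)\,e^{-(\xi\sin\theta-\theta^2)t(1-t/n)}dt\le\int_0^nb_k(t)\,e^{-2a\min(t,n-t)}dt,\qquad a=\frac{\xi\sin\theta}8 .$$

By (4) with $x=1+a$ and its reflection, the last integral is at most $a^{-1}[(1+a)^{-k}+(1+a)^{k-n}]$. Hence

$$\sum_{R<k<n-R}|\hat b_k(\xi)|\le2a^{-2}(1+a)^{-R}\le C\xi^{-2}e^{-cR}.$$

The middle part of $P$ vanishes at both ends, and $n^{-1}\sum_{|\xi_l|>\Omega}\xi_l^{-2}=O(1)$. This part therefore differs negligibly from its Fourier partial sum in $\mathcal T_n$. ∎

### The transform of the error

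Let $f=a_+e^{i\omega t}+a_-e^{-i\omega t}$ with fixed $a_\pm$, let $\Pi$ be a layer, and put $r=f-\Pi^\circ$ on $[0,n]$. Define the rational functions

$$F(\xi)=\sum_\pm a_\pm\frac{1-e^{\pm i\omega n}}{i(\xi\mp\omega)},\qquad \hat\Pi(\xi)=\sum_\pm\sum_k\frac{c_k^\pm}{(1\pm i\xi)^{k+1}},\qquad G=F-\hat\Pi .$$

For $h>0$, let $\mathcal AG(\xi)=\sum_mG(\xi+2\pi m/h)$, summed symmetrically. For $h=0$, let $\mathcal AG=G$. Write $E=\mathcal AG$.

Let $r^*$ be the $n$-periodic extension of $r$, with the value $\frac12(r(0)+r(n))$ at multiples of $n$. Its Fourier coefficients are $G(\xi_l)/n$. Dirichlet's theorem and, for $h>0$, grouping the indices modulo $n_t$ give

$$r^*(t)=\frac1n\sum_{l\in\mathbb Z}G(\xi_l)e^{i\xi_lt},\qquad r^*(jh)=\frac1n\sum_{l\bmod n_t}E(\xi_l)e^{i\xi_ljh}. \tag{5}$$

Direct calculation also gives

$$r(0)-r(n)=\lim_{\xi\to\infty}i\xi G(\xi),\qquad\text{which equals }-\tfrac2hE(i\infty)\text{ if }h>0. \tag{6}$$

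To remove the poles at $\pm\omega$, set $W=QE$, where

$$Q(\xi)=\frac{\cos h\xi-\cos h\omega}{\cos h\xi-\cosh h}\quad(h>0),\qquad Q(\xi)=\frac{\xi^2-\omega^2}{\xi^2+1}\quad(h=0).$$

The function $Q$ is bounded and holomorphic in $D$. Its only zeros are simple zeros at $\pm\omega$, and it equals $1$ at the infinite points of $\mathcal X$.

On $D$, the functions $\mathcal A(1\pm i\xi)^{-k-1}$ are bounded uniformly in $k$. For $h=0$ this holds because $|1\pm i\xi|>1$. For $h>0$ and $k\ge1$, each term is dominated in modulus by the corresponding term for $k=1$, and those moduli have a bounded sum. For $k=0$, the sum is a cotangent with its pole inside $K$. Thus $W$ is holomorphic in $D$, and

$$\sup_D|W|\preceq A,\qquad |W(\omega)|\ge c\,\eta\,|a_+|. \tag{7}$$

The second bound holds because the residue of $E$ at $\omega$ does not depend on the layer.

**Lemma A.2.** Let $q\in\mathbb R$, and suppose that $\|r-\tau\|_h\preceq A^{-q}$ for some $\tau\in\mathcal T_n$. Then $|E(\xi)|\preceq A^{-q}$ for each fixed real $\xi$ with $\Omega<|\xi|<\pi/h$.

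*Proof.* Fix $\delta\in(0,\frac14)$ small enough for two conditions to hold. First, all points of $[\xi-\delta,\xi+\delta]$ have modulus in $(\Omega,\pi/h)$. Second, $E(\xi+\zeta)$, as a function of $x=e^{i\zeta}-1$, is holomorphic and $\preceq A$ on $|x|\le2\delta$.

Let $N=\lceil\sqrt{LR}\,\rceil$. The Taylor polynomial of degree $N$ in $x$ gives, for real $|\zeta|\le\delta$,

$$E(\xi+\zeta)=\sum_{j=0}^N\gamma_je^{ij\zeta}+O(A^22^{-N}),\qquad \sum_j\gamma_j=E(\xi),\qquad \sum_j|\gamma_j|\le A^2\delta^{-N}. \tag{8}$$

We next build a band-limited window. Put $m=\lfloor\delta R/4\rfloor$, and let $\rho$ be the probability density proportional to

$$\Big(\frac{\sin(\delta t/2m)}{\delta t/2m}\Big)^{2m}.$$

This expression is at least $\frac12$ on $[-1,1]$, so the normalizing factor is at most $1$. Hence $\rho(t)\le(R/(2|t|))^{2m}$ for $|t|\ge R$.

Let $w=\rho*\mathbf 1_{[-2R,2R]}\ge0$. Its transform is even, is supported in $[-\delta,\delta]$, and satisfies $|\hat w|\le\hat w(0)=4R$. For $0\le j\le N$ and large $n$,

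$$|1-w(j)|+\sum_{\nu\ne0}w(j+\nu n)\le2\int_{|t|\ge R}\rho\le e^{-cR}. \tag{9}$$

Consider

$$J=h\sum_{j\in\mathbb Z}(r^*-\tau)(jh)\,w(jh)\,e^{-i\xi jh},$$

or the corresponding integral if $h=0$. Poisson summation gives $h\sum_j w(jh)=4R$, so $|J|\le4R\|r-\tau\|_h\preceq A^{-q}$.

No frequency of $\tau$, and no alias of one, lies within $\delta$ of $\xi$. Thus $\tau$ contributes nothing to $J$, and (5) gives

$$J=\frac1n\sum_{l\in\mathbb Z}E(\xi_l)\,\hat w(\xi_l-\xi).$$

Insert (8) and use the Poisson formula

$$\frac1n\sum_le^{ij(\xi_l-\xi)}\hat w(\xi_l-\xi)=\sum_\nu w(j+\nu n)e^{i\nu n\xi}.$$

With (9), this yields

$$J=E(\xi)+O\big(A^2\delta^{-N}e^{-cR}+RA^22^{-N}\big).$$

The remainder is negligible because $N/L\to\infty$ and $N/R\to0$. ∎

## Appendix B. Proof of Thm. III.2

*Part (a).* Suppose that $\|f-T\|_h\le A^{-q}$ along a subsequence, for some $q>p$. By Lemma A.1(a), there are a layer and a $\tau\in\mathcal T_n$ with $\|r-\tau\|_h\preceq A^{-q}$. Lemmas A.2 and II.1(a) give

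$$|W(\omega)|\preceq A^{-q+(1+q)\alpha}.$$

The exponent is negative because $q>\alpha/(1-\alpha)$. This contradicts (7).

*Part (b).* It is enough to treat $f=e^{i\omega t}$, then multiply by $e^{i\varphi}$ and take real parts.

*Step 1: the target transform.* With $\mathcal B_n$ from Lemma II.2, put

$$H=(1-Q)\,\mathcal B_n/\mathcal B_n(\omega),\qquad V=(1-H)\,\mathcal AF.$$

Then $H(\omega)=1$, the function $H$ vanishes at the infinite points, and $\sup_D|H|\preceq A$. Uniformly on $\Gamma$, we have $|H|\preceq A^{-p}/(1+\xi^2)$.

The only pole of $\mathcal AF$ is a simple pole at $\omega$, so $V$ is holomorphic in $D$. Applying the maximum principle near $\omega$, we obtain $\sup_D|V|\preceq A$.

*Step 2: the layer.* Let $K'$ be the union of the closed discs of radius $1+1/R$ about $\pm i$. For $\xi\in\mathbb C\setminus K'$, define

$$\Phi(\xi)=\frac1{2\pi i}\oint_{\partial K'}\frac{V(\zeta)}{\xi-\zeta}\,d\zeta .$$

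If $h=0$, then $\Phi=V$, because $V(\infty)=0$. If $h>0$, applying $\mathcal A$ replaces the kernel by $z(\xi-\zeta)$. The residue theorem on the cylinder then gives

$$\mathcal A\Phi=V-\tfrac12\big[V(i\infty)+V(-i\infty)\big].$$

The bracket vanishes, since $V=\mathcal AF$ at the ends and a cotangent takes opposite values there. In both cases, $\mathcal A\Phi=V$.

On each of the two circular arcs of $\partial K'$, expand the Cauchy kernel about the center of that arc. This gives

$$\Phi(\xi)=\sum_\pm\sum_{k\ge0}\frac{c_k^\pm}{(1\pm i\xi)^{k+1}},\qquad |c_k^\pm|\le(1+1/R)^{k+1}\sup_D|V|.$$

Let $\Pi$ be the layer formed by the coefficients with $k\le R$. For real $|\xi|\ge\Omega$ we have $|1\pm i\xi|\ge\sqrt{1+\Omega^2}>1$, so $(1+\xi^2)|\Phi-\hat\Pi|$ is uniformly negligible there. Since

$$E=H\,\mathcal AF+\mathcal A(\Phi-\hat\Pi),$$

we get $|E|\preceq A^{-p}/(1+\xi^2)$ uniformly on $\Gamma$. Also, $H$ vanishes at the infinite points and $\Phi-\hat\Pi=O(\xi^{-2})$ at infinity. By (6), $r(0)=r(n)$.

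*Step 3: the Fourier part.* Take

$$\tau=\frac1n\sum_{|\xi_l|\le\Omega}E(\xi_l)e^{i\xi_lt}.$$

If $h=0$, then (5) gives $\|r-\tau\|_\infty\preceq A^{-p}$. If $h>0$, then (5) and the discrete Parseval identity give

$$\|r-\tau\|_{h,2}^2\le2h^{-2}\max_\Gamma|E|^2\preceq A^{-2p}.$$

Replace $\Pi^\circ$ by the polynomial $P$ of Lemma A.1(b), and set $T=P+\tau$. The error bounds are preserved, and $\sum|g_k|\preceq A$. Finally,

$$\|\tau\|_h\le1+\|P\|_\infty+\|f-T\|_h\preceq A.$$

Parseval's identity, which holds on the grid because $2n_F<n_t$, gives the same bound for the Euclidean norm of the coefficients of $\tau$. ∎

## Appendix C. Proofs of Lemma III.3 and Thm. III.4

In both proofs, Lemma A.1(a) lets us replace $f-T$ by $r-\tau$ with a negligible uniform error.

*Proof of Lemma III.3.* Fix $\varepsilon>0$. Let $\mathcal C$ be the boundary of a rectangle $|\operatorname{Re}\zeta|\le a$, $|\operatorname{Im}\zeta|\le Y$, where $\max(1,\Omega)<a<\pi/h$ and $Y>2$. First take $Y$ large, and then take $a$ close to $\pi/h$. By continuity and Lemma III.1, we can arrange that $U\le\beta+\varepsilon$ on $\mathcal C$. Since $Q$ has no zero on $\mathcal C$, Lemmas A.2 and II.1(a) give

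$$M:=\max_{\mathcal C}|E|\preceq A^{-q+(1+q)(\beta+\varepsilon)}.$$

All poles of $G$ lie inside $\mathcal C$, the function $E-G$ is holomorphic there, and $G(\infty)=0$. Therefore, for $\xi$ outside $\mathcal C$,

$$G(\xi)=\frac1{2\pi i}\oint_{\mathcal C}\frac{E(\zeta)}{\xi-\zeta}\,d\zeta .$$

Fix $a'\in(a,\pi/h)$. For real $|\xi|>a'$, this formula gives $G(\xi)=\gamma/\xi+O(M\xi^{-2})$ with $|\gamma|\le CM$.

Let $r_1$ be the part of the first series in (5) with $|\xi_l|>a'$. The partial sums of $\sum_l l^{-1}\sin l\theta$ are uniformly bounded, so $|r_1|\le CM$ everywhere.

The remainder $r_2=r^*-\tau-r_1$ is a trigonometric polynomial with frequencies in $[-a',a']$. Choose a fixed Schwartz function $S$ whose transform equals $1$ on that interval and is supported in $(-\pi/h,\pi/h)$. The oversampling formula

$$r_2(t)=h\sum_jr_2(jh)S(t-jh)$$

gives $\|r_2\|_\infty\le C(\|r-\tau\|_h+M)$. Adding the bounds for $r_1$ and $r_2$ proves the lemma, since $\varepsilon$ was arbitrary. ∎

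*Proof of Thm. III.4.* Put $s=-p+(1+p)U_h$. Then

$$s(\omega)=0,\qquad s_*:=s(i\infty)=\frac{\beta-\alpha}{1-\alpha}<1.$$

Lemma III.3 gives $\|f-T\|_\infty\preceq A^{s_*}$.

For the reverse inequality, suppose that $\|f-T\|_\infty\le A^{s_*-3\varepsilon}$ along a subsequence, for some $\varepsilon>0$. Apply the case $h=0$ of Lemmas A.2 and II.1(a) to the same layer, with $q=3\varepsilon-s_*>-1$. Since $U_0(\infty)=0$ and $Q(\infty)=1$, there is a fixed $Y$ such that

$$M':=\sup_{|\xi|\ge Y}|G(\xi)|\preceq A^{s_*-2\varepsilon}.$$

On $|\xi|\ge2Y$, the Laurent expansion of $G$ gives $G=\gamma/\xi+O(M'|\xi|^{-2})$ with $|\gamma|\le CM'$.

Now return to the given $h>0$. Summing over translates gives $|E|\le CM'$ for $\operatorname{Im}\xi\ge2Y$. For a large fixed $Y'$, the set

$$Z=\{\operatorname{Im}\xi\ge Y'\}\cup\{i\infty\}$$

is a closed disc in $D\setminus\Gamma$ on which $s\ge s_*-\varepsilon$. Hence $\max_Z|W|\preceq A^{\min_Zs-\varepsilon}$.

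By the nodal hypothesis and Lemma A.2, Lemma II.1(b) applies with $q=p$. It gives $|W(\omega)|\preceq A^{-\varepsilon'}$, contrary to (7). ∎

## Appendix D. Proof of Thm. III.5

*Part (a).* Take $A=\lambda^{-(1-\alpha)/2}$. Then Assumption 3 holds and $A^{-2p}=\lambda A^2=\lambda^\alpha$. The approximant of Thm. III.2(b) makes (3) at most $\lambda^{\alpha+o(1)}$. The minimizer therefore has $\|\mathbf d\|\preceq A$ and $\|f-T\|_h\preceq A^{-p}$.

Thm. III.2(a) gives the matching lower bound for the nodal error. Applied with $A^{1-\varepsilon}$ in place of $A$, it also excludes $\|\mathbf d\|\le A^{1-\varepsilon}$ along any subsequence. Thm. III.4 gives the uniform error.

*Part (b), upper bound.* If $\|\mathbf y\|\le1$, comparison with $\mathbf d=0$ in (3) gives $\|\mathbf d\|\le\lambda^{-1/2}$ and $\|B\mathbf d\|\le2$. Apply Lemma III.3 to a maximizing sequence, with $f=0$, $q=0$ and $A=\lambda^{-1/2}$.

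*Part (b), lower bound.* Suppose that the gain is at most $\lambda^{-\beta/2+\varepsilon}$ along a subsequence. By Lemma III.1, $U(\omega)<\min(\varepsilon,\beta)$ on an interval of frequencies just below $\Omega$. The integral of $e^{i\omega n}$ over this interval tends to zero. By dominated convergence, $e^{i\omega n}$ cannot tend to $1$ at all of its points. Fix such an $\omega$ and a further subsequence along which Assumption 2 holds.

Let $\tau_0\in\mathcal T_n$ be the Fourier partial sum of $f=\cos\omega t$, and let $\mathbf y$ be the samples of $f-\tau_0$. For real $|\xi|>\Omega$ we have $F(\xi)=\gamma/\xi+O(\xi^{-2})$, where $\gamma$ and the implied constant are bounded. As in Appendix C, this gives $\|f-\tau_0\|_\infty=O(1)$. It also shows that $\mathcal A(F\mathbf 1_{|\xi|>\Omega})$ is bounded on $\mathbb R$. The discrete Parseval identity, together with the bound on the two end values, then gives $\|\mathbf y\|=O(1)$. The coefficients of $\tau_0$ have bounded norm by Bessel's inequality.

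Subtracting $\tau_0$ from the approximant of Thm. III.2(b), with $A$ as in part (a), shows that the minimum of (3) for these data is at most $\lambda^{\alpha+o(1)}$. Hence $T_\lambda\mathbf y+\tau_0$ satisfies the hypotheses of Thm. III.4. Since $\alpha<\beta$ and $f-\tau_0$ is bounded,

$$\|T_\lambda\mathbf y\|_\infty=\lambda^{\frac{\alpha-\beta}2+o(1)}.$$

As $\alpha<\varepsilon$ and $\|\mathbf y\|=O(1)$, this contradicts the assumed bound on the gain. ∎
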